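# The Asymptotic Comparison Complexity of Local Lipschitz Functions with Tame Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based optimization methods see the objective function through good/bad labels. Their guarantee for *Local Lipschitz* functions, whose optimality gap lies between multiples of $\|x-x^*\|^{\beta_2}$ and $\|x-x^*\|^{\beta_1}$, rests on a condition on the errors of the learned classifiers. This paper asks what these functions cost without such a condition. We consider Local Lipschitz functions on $[0,1]^n$ with a *tame* minimum, meaning that the gap is asymptotic to a subanalytic function at the minimizer. They need not be convex, smooth or continuous. For fixed rational exponents, we prove that the optimal number of comparisons per bit of accuracy on this class, as the error tends to zero, is $\Theta(n^{\lceil\beta_2/\beta_1\rceil})$. The upper bound is attained, up to an additive term depending on the function, by one deterministic algorithm that knows only $n$. The lower bound holds for all randomized comparison algorithms.

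## Introduction

Many optimization problems offer no derivatives and no convexity, and all that can be done is to try solutions and see which are better. Classification-based optimization works with this information. It labels solutions as good or bad, learns a region containing the good ones, and searches there. Its central theoretical question is which problems can be solved at a cost polynomial in the dimension $n$.

Yu, Qian, and Hu (2016) proposed the Local Lipschitz functions as an answer. They bounded the query complexity by a polynomial in $n$, $1/\epsilon$, $1/\beta_1$ and $\beta_2$, assuming that the classification error is not too strongly correlated with the target region. Later analyses instead assume a bounded disagreement coefficient (Hashimoto, Yadlowsky, and Duchi 2018), or that each classifier retains a share of the target (Han et al. 2025).

Other approaches leave the question open as well. Optimistic optimization guarantees exponential convergence when the near-optimality dimension of a fixed partition is zero, at a rate that generally deteriorates exponentially with $n$ (Munos 2011; Bartlett, Gabillon, and Valko 2019). Comparison methods with polynomial dependence on $n$ are known for convex objectives or convex sublevel sets (Jamieson, Nowak, and Recht 2012; Golovin et al. 2020; Scheinberg and Xiong 2026; Richtárik and Mahran 2026). For degenerate minima, Davis, Drusvyatskiy, and Jiang (2024) obtain a local bound of $O(\log^2\frac1\epsilon)$ gradient evaluations under fourth-order growth. On the negative side, counting shows that $\Omega(n\log\frac1\epsilon)$ comparisons are needed (Teytaud and Gelly 2006).

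In this paper we determine how the asymptotic cost depends on $n$ for Local Lipschitz functions with a tame minimum. Let $m=\lceil\beta_2/\beta_1\rceil$. There are two contributions:

- We prove that one algorithm, *polynomial coordinate shrinking* (POCOS), minimizes every such function with at most $16m^3n^m\beta_1^{-1}\log\frac1\epsilon+C_f$ comparisons. The leading term does not depend on conditioning or on other local minima. The proof shows that every tame minimum has curved coordinates in which any misalignment can be measured by comparisons.

- We prove that, for rational exponents, every randomized comparison algorithm needs $\Omega(n^m)\log\frac1\epsilon$ comparisons on some function of the same class. The degree of the polynomial therefore jumps whenever $\beta_2/\beta_1$ passes an integer, and no polynomial in $n$ and $\beta_2$ bounds the cost per bit.

The following sections give the background, the theoretical study, the algorithm and the conclusion. Proofs are in the appendix.

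## Background

Let $X=[0,1]^n$, and let $f:X\to\mathbb R$ attain its minimum $f^*$ at $x^*$. Logarithms are to base 2. A *comparison* submits $x,x'\in X$ and is told whether $f(x)\le f(x')$. This is the label of $x$ under the threshold $f(x')$.

**DEFINITION 1 (Comparison Complexity)**
*$T_{\mathcal A}(f,\epsilon)$ is the number of comparisons made by algorithm $\mathcal A$ up to and including the first that submits a solution $x$ with $f(x)-f^*\le\epsilon$.*

**DEFINITION 2 (Local Lipschitz; Yu, Qian, and Hu 2016)**
*Given $0<\beta_1\le\beta_2$, $f$ is Local Lipschitz if there are $L_1,L_2>0$ such that, for all $x\in X$,*
$$L_2\|x-x^*\|^{\beta_2}\le f(x)-f^*\le L_1\|x-x^*\|^{\beta_1}.$$

Throughout, $r=\beta_2/\beta_1$ and $m=\lceil r\rceil$.

A set is *globally subanalytic*, or *definable* for short, if it is described by a first-order formula over the reals using polynomials and analytic functions restricted to compact boxes. A function is definable if its graph is.

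**DEFINITION 3 (Tame Minimum)**
*The minimum of $f$ is tame if there is a definable function $g$, on a neighborhood of $x^*$ in $X$, such that $(f(x)-f^*)/g(x)\to1$ as $x\to x^*$. Let $\mathcal F_n^{\beta_1,\beta_2}$ be the class of Local Lipschitz functions with a tame minimum.*

We use three published facts.

**(F1)** (van den Dries and Miller 1996.) A definable function is $C^1$ off a closed definable null set. A definable set with empty interior has null closure. A definable set of dimension at most $k$ is a $k$-dimensional $C^1$ submanifold near each of its points, except on a definable subset of dimension less than $k$.

**(F2)** (Miller 1994.) Let $H(v,s)$ be definable. For each $v$, either $H(v,s)=0$ for all small $s>0$, or $H(v,s)=(c(v)+o(1))s^{a(v)}$ as $s\to0^+$, with $c(v)\ne0$. The functions $a,c$ are definable, and $a$ takes finitely many values, all rational.

**(F3)** (Parusiński 1994; Lion and Rolin 1997.) The domain of a definable function $H(v,t)>0$, with $t$ real, splits into finitely many graphs of definable functions of $v$ and bands bounded by such graphs. On each band,
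$$H=A(v)\,|t-\theta(v)|^b\,U(\psi_1,\dots,\psi_l),\qquad \psi_j=B_j(v)\,|t-\theta(v)|^{b_j}.$$
Here $A,\theta,B_j$ are definable, $b,b_j$ are rational, the $\psi_j$ are bounded, and $U$ is continuous and positive on the closure of their range.

## Theoretical Study

A standard hiding argument shows that the Local Lipschitz condition alone is not enough.

**PROPOSITION 1**
*If $\beta_1<\beta_2$, then for every deterministic $\mathcal A$ there are a Local Lipschitz $f$ and $c>0$ such that $T_{\mathcal A}(f,\epsilon)\ge c\,\epsilon^{-n(1/\beta_1-1/\beta_2)}$ along a sequence $\epsilon\to0$.*

Our two main theorems give the cost when the minimum is tame.

**THEOREM 1**
*The deterministic algorithm POCOS, given only $n$, has the following property. For all $0<\beta_1\le\beta_2$ and $f\in\mathcal F_n^{\beta_1,\beta_2}$ there is $C_f$ such that, for all $0<\epsilon<1$, it holds a solution $\tilde x$ with $f(\tilde x)-f^*\le\epsilon$ after at most*
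$$\frac{16\,m^3}{\beta_1}\,n^m\log\frac1\epsilon+C_f$$
*comparisons.*

**THEOREM 2**
*Let $n\ge2$ and let $0<\beta_1\le\beta_2$ be rational. For every randomized comparison algorithm $\mathcal A$ there is $f\in\mathcal F_n^{\beta_1,\beta_2}$ such that, with probability one,*
$$\liminf_{\epsilon\to0}\frac{T_{\mathcal A}(f,\epsilon)}{\log(1/\epsilon)}\ \ge\ \frac{r-m+1}{4\,m!\,\beta_1}\Big(\frac n2\Big)^m.$$

Since $r>m-1$, the two bounds differ by a factor depending only on $r$. Theorem 2 is surprising because a solution has only $n$ coordinates. The hard functions have a narrow curved valley described by about $n^m$ coefficients. An algorithm has to re-enter the valley at scale after scale, and we show that doing so forces it to learn all of these coefficients.

Some additive term in Theorem 1 is unavoidable. The function $\min\{\rho,\|x-x^*\|\}$ has $r=1$ and hides its minimizer in a ball of radius $\rho$.

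**COROLLARY 1**
*Let $f$ be continuous, with a unique minimizer $x^*$ in the interior of $X$. Suppose that near $x^*$ it is $C^k$ and satisfies $f(x)-f^*\ge c\|x-x^*\|^k$, where $k\ge2$ and $c>0$. Then POCOS needs at most $8m^3n^m\log\frac1\epsilon+C_f$ comparisons, with $m=\lceil k/2\rceil$.*

**COROLLARY 2**
*Every continuous definable $f$ with a unique minimizer satisfies Theorem 1 for some exponents. If $f$ is Lipschitz, then linear growth at $x^*$ gives at most $16n$ comparisons per bit asymptotically, and quadratic growth gives at most $128n^2$.*

We now describe the structure behind Theorem 1. Given positive rational *weights* $w=(w_1,\dots,w_n)$, let $\delta_s u=(s^{w_1}u_1,\dots,s^{w_n}u_n)$. The weight of a monomial $u^\gamma$ is $\langle\gamma,w\rangle$.

**DEFINITION 4 (Shears)**
*$N_w$ is the set of polynomial maps $h:\mathbb R^n\to\mathbb R^n$ such that every monomial of $h_i(u)-u_i$ has weight less than $w_i$.*

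Shears are triangular, preserve volume, and form a group containing the translations. Acting on the polynomials of weight at most $\max_iw_i$, they form a unipotent matrix group. We measure $\|h-h'\|$ by the largest coefficient. We will often use that
$$h\mapsto\delta_sh\delta_s^{-1}\ \text{ multiplies the coefficient of $u^\gamma$ in $h_i$ by } s^{\,w_i-\langle\gamma,w\rangle}.\tag{1}$$
In particular, a polynomial map $h$ is a shear exactly when $\delta_sh\delta_s^{-1}\to\mathrm{id}$ as $s\to0$.

Let $\pi:\mathbb R^n\to X$ replace each coordinate by its distance to the nearest even integer. This map is 1-Lipschitz and fixes $X$, and $\|\pi(x^*+x)-x^*\|=\|x\|$ for small $x$. Given $f\in\mathcal F_n^{\beta_1,\beta_2}$, put $G(x)=g(\pi(x^*+x))$ on a small ball around $0$, and $G=1$ elsewhere.

**DEFINITION 5 (Pattern and Rigidity)**
*Let $\Psi$ be a polynomial automorphism fixing $0$. For $u\ne0$, use (F2) to write*
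$$G(\Psi(\delta_su))=(c(u)+o(1))\,s^{a(u)}.$$
*The pattern of $(\Psi,w)$ is $P(u)=(a(u),c(u))$, with values ordered as $cs^a$ is for small $s$. Its symmetry group is $\Sigma=\{h\in N_w: P\circ h=P \text{ almost everywhere}\}$. The pair $(\Psi,w)$ is rigid if $\Sigma=\{\mathrm{id}\}$.*

Note that $a>0$, $c>0$, and
$$a(\delta_\lambda u)=a(u),\qquad c(\delta_\lambda u)=\lambda^{a(u)}c(u).\tag{2}$$
Hence $\Sigma$ is invariant under conjugation by the dilations $\delta_\lambda$.

**THEOREM 3**
*Every $f\in\mathcal F_n^{\beta_1,\beta_2}$ has a rigid pair $(\Psi,w)$ with $\Psi\in N_w$ and $1/r\le w_i\le1$ for all $i$.*

For example, $|y-z^2|+|z|^3$ has a rigid pair with $\Psi(y,z)=(y+z^2,z)$ and $w=(1,\frac13)$. The idea of fixing weights successively while straightening coordinates comes from the multitype of Catlin (1984) and the weighted centers of Abramovich, Temkin, and Włodarczyk (2024). Those constructions use Taylor expansions, which our functions need not have. We use symmetries of the pattern in their place.

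## The POCOS Algorithm

The RACOS algorithm of Yu, Qian, and Hu (2016) shrinks an axis-parallel box. We shrink a curved box $F([-1,1]^n)$, each coordinate at its own speed, and use labels to correct its shape. The cycle of measuring, correcting and zooming is borrowed from control under communication constraints (Tatikonda and Mitter 2004).

A *program* consists of positive integer weights $w$, a shear $\Phi_0\in N_w$, an integer $t_0\ge0$, and a complete binary decision tree of depth $\ell\ge1$. Each internal node carries a pair $(u,u')$ of points of $\mathbb R^n$, and each leaf carries a shear. All data are rational, so the programs can be listed as $\Pi_1,\Pi_2,\dots$. The *price* of a program is $\ell/\min_iw_i$.

**Algorithm 1** Running a program

1. Let $F=\Phi_0\circ\delta_{2^{-t_0}}$.
2. In each step, descend the tree. At a node $(u,u')$, branch on whether $f(\pi F(u))\le f(\pi F(u'))$.
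3. On reaching a leaf with shear $k$, let $F=F\circ k\circ\delta_{1/2}$. The current *center* is $\pi F(0)$.

**LEMMA 1**
*For every program and every $f$, the centers converge. The center after $t$ steps is within $O(2^{-t\min_iw_i})$ of the limit.*

**LEMMA 2**
*For every $f\in\mathcal F_n^{\beta_1,\beta_2}$, some program of price at most $2mn^m$ has limit $x^*$.*

It remains to select a program. Sharing time among all of them, as in universal search (Levin 1973), would multiply the rate by a factor depending on $f$. POCOS avoids this by screening programs against a slowly improving benchmark.

**Algorithm 2** POCOS

Initialize $\tilde x=0$. For epochs $j=1,2,\dots$:

1. Find the second-best point $b_j$ of the grid $\{0,\frac1j,\dots,1\}^n$.
2. Run each of $\Pi_1,\dots,\Pi_j$ that has depth at most $j$ for $j$ steps. Call it *promising* if its last center $x$ has $f(x)\le f(b_j)$.
3. For $\mu=1,\dots,j$, take the first promising program of price at most $2\mu n^\mu$, if there is one. Run it for $\lfloor 2^j/(\mu^2\ell)\rfloor$ steps, where $\ell$ is its depth. Replace $\tilde x$ by its last center if that is no worse.

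## Conclusion

For Local Lipschitz functions with a tame minimum and fixed rational exponents, the optimal asymptotic number of comparisons per bit has order $n^{\lceil\beta_2/\beta_1\rceil}$. No assumption on the errors of a classifier is needed.

The results have two limits. First, $C_f$ is not bounded explicitly and can be enormous, so POCOS is a proof of attainability and we report no experiments. Second, the hard functions of Theorem 2 are only asymptotically definable. Smooth or exactly definable functions, as in the corollaries, may admit a smaller power of $n$.

## Appendix

### Proof of Proposition 1

Choose $\rho_0$ with $\rho_0^{r-1}\le\frac16$, and let $\rho_{j+1}=\rho_j^r$. We construct nested half-open cubes $Q_j\subset X$ of side $\rho_j$. We set $f=1$ outside $Q_0$, $f=\rho_j^{\beta_2}$ on $Q_j\setminus Q_{j+1}$, and $f=0$ at the common point $x^*$.

Given $Q_0,\dots,Q_j$, run $\mathcal A$ as if $f$ were constant on $Q_j$. The middle third of $Q_j$ contains $K_j=\lfloor\rho_j/(3\rho_{j+1})\rfloor^n$ disjoint cubes of side $\rho_{j+1}$. The first $\lfloor(K_j-1)/2\rfloor$ comparisons miss one of them, which we take as $Q_{j+1}$. These comparisons have the same answers for the final $f$, which gives the bound at $\epsilon=\rho_j^{\beta_2}/2$.

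On $Q_j\setminus Q_{j+1}$ we have $\rho_{j+1}/3\le\|x-x^*\|_\infty\le\rho_j$ and $f=\rho_j^{\beta_2}=\rho_{j+1}^{\beta_1}$. So $f$ is Local Lipschitz. ∎

### Proof of Theorem 3

**LEMMA 3**
*Let $H(v,s,t)>0$ be definable for $s,t\in(0,1)$. There is a finite set $S\subset\mathbb Q$ with the following property. If $0<\omega'<\omega$ and $(\omega',\omega)\cap S=\emptyset$, then for each $v$ there are $c>0$ and $a,b$ such that*
$$H(v,s,t)/(c\,s^at^b)\to1\quad\text{as}\quad s\to0,\ \ t/s^{\omega}\to\infty,\ \ t/s^{\omega'}\to0.$$

*Proof.* Apply (F3) with $(v,s)$ as the parameter. Let $S$ contain all exponents that (F2) assigns to the graphs and the functions $\theta$, as functions of $s$.

Fix $v$. In the stated limit, $t$ either dominates each of these functions or is negligible against it. So $(v,s,t)$ eventually stays in one band, and $|t-\theta|$ is asymptotic to $t$ or to $|\theta|$. Thus $A|t-\theta|^b$, and each $\psi_j$ that is not eventually zero, is asymptotic to a constant times a monomial $s^et^{e'}$.

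Since $\psi_j$ is bounded, its monomial has $e+e'\nu\ge0$ for all $\nu\in[\omega',\omega]$. Such a monomial is constant or tends to zero in the stated limit. Hence $U(\psi)$ has a positive limit. ∎

We construct a sequence of pairs $(\Psi,w)$. Write $\omega$ for the smallest weight and $J$ for the set of coordinates having it. Each pair satisfies:

- **(a)** All weights are rational and at most 1, $\Psi\in N_w$, and $\Psi(0)=0$.
- **(b)** $a\ge\beta_1$ on a set of positive measure.
- **(c)** The only element of $\Sigma$ that leaves the coordinates in $J$ unchanged is the identity.

Start with $\Psi=\mathrm{id}$ and $w=(1,\dots,1)$. Here (b) follows from the Local Lipschitz upper bound, and (c) is trivial.

For any pair, $\Psi^{-1}$ is locally Lipschitz, so the Local Lipschitz lower bound gives $a(u)\le\beta_2\omega$ whenever $u_J\ne0$. By (b),
$$\omega\ge1/r.\tag{3}$$
It therefore suffices to reach a rigid pair. Suppose that the current pair is not rigid.

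*Step 1: straightening.* Shears act on the coordinates in $J$ by translations. By (c), this identifies $\Sigma$ with a nonzero subgroup of $\mathbb R^J$. The subgroup is invariant under positive scalars, so it is a linear subspace. Choose $J'\subseteq J$ such that the subspace projects isomorphically onto $\mathbb R^{J'}$, and write $u=(y,z)$ with $z=u_{J'}$.

Let $h_\xi\in\Sigma$ be the element that translates $z$ by $\xi$. Then
$$h_{\xi+\xi'}=h_\xi h_{\xi'},\qquad\delta_\lambda h_\xi\delta_\lambda^{-1}=h_{\lambda^\omega\xi}.$$
By (1), $t\mapsto h_{t\xi}$ is a continuous one-parameter group of unipotent matrices, so it is polynomial in $t$. Taking a product over a basis shows that $h_\xi$ is polynomial in $\xi$.

Define $\Theta(y,z)=h_z(y,0)$. It leaves $z$ unchanged, and its inverse is polynomial because $h_{-z}\Theta(y,z)=(y,0)$. It commutes with the dilations and satisfies
$$\Theta(y,0)=(y,0),\qquad\Theta(y,z+\xi)=h_\xi\Theta(y,z).$$
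Consequently, every monomial of $\Theta_i(u)-u_i$ has weight exactly $w_i$ and contains a coordinate of $z$.

Conjugation by $\Theta$ preserves $N_w$, by the criterion following (1). Thus $(\Psi\Theta,w)$ has pattern $P\circ\Theta$, whose symmetries are exactly the translations of $z$. By Fubini's theorem there is a definable $P_0$ with
$$P(\Theta(y,z))=P_0(y)\quad\text{almost everywhere}.$$
The block $y$ is nonempty, since (2) forbids a constant pattern. Moreover, $P_0$ has no nontrivial symmetry among the shears of $y$, since one would extend to a symmetry of $P\circ\Theta$ fixing $z$.

*Step 2: lowering the weight of $z$.* Apply Lemma 3 to $H(y,z,s,t)=G(\Psi\Theta(\delta_sy,tz))$, for $(y,z)\neq0$. Let $\omega'$ be the largest element of $S\cup\{\omega/2\}$ below $\omega$. Obtain $w'$ from $w$ by giving the coordinates of $z$ weight $\omega'$. The next pair is $(\Psi\Theta,w')$. Let $P'$ be its pattern.

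For almost every $(y,z)$, we have $P(\Theta(y,\lambda z))=P_0(y)$ for almost every $\lambda>0$. Taking $t=\lambda s^\omega$ in Lemma 3, with $\lambda$ large, shows that $b=0$ and $(a,c)=P_0(y)$. Taking $t=\lambda s^{\omega'}$ then gives, for almost every $(y,z)$,
$$P'(y,\lambda z)\to P_0(y)\quad\text{as }\lambda\to0.\tag{4}$$
The exponents in (4) are equal for small $\lambda$, so (b) holds for the new pair. The description of $\Theta$ gives $\Theta\in N_{w'}$. Also $\Psi\in N_{w'}$, because $\Psi$ leaves $z$ unchanged and no weight has increased. So (a) holds.

*Step 3: property (c).* Suppose that $P'$ has a nontrivial symmetry $(y,z)\mapsto(h^z(y),z)$. Each $h^z$ is a shear of $y$. By Fubini's theorem we can fix $z$ such that:

- $h^z\ne\mathrm{id}$;
- (4) holds for almost every $y$;
- for almost every $t>0$, $h^{tz}$ is a symmetry of the slice $P'(\cdot,tz)$.

Fix $\lambda>0$. By (2), for almost every $\mu>0$ the shear
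$$k_{\lambda,\mu}=\delta_\mu\,h^{\lambda\mu^{-\omega'}z}\,\delta_\mu^{-1}$$
is a symmetry of $P'(\cdot,\lambda z)$. A monomial $y^\gamma z^\eta$ in coordinate $i$ contributes to it with the factor
$$\lambda^{|\eta|}\mu^{\,w_i-\langle\gamma,w\rangle-|\eta|\omega'}.$$
The exponent of $\mu$ is positive, and for fixed $i,\gamma$ it determines $|\eta|$. Hence $\|k_{\lambda,\mu}-\mathrm{id}\|$ is continuous in $\mu$, tends to $0$ as $\mu\to0$, and is unbounded. So every slice $P'(\cdot,\lambda z)$ has a symmetry $k_\lambda$ with $1<\|k_\lambda-\mathrm{id}\|<2$.

Take $\lambda_j\to0$ such that $k_{\lambda_j}\to k\neq\mathrm{id}$. By (4), $P'(\cdot,\lambda_jz)\to P_0$ locally in measure. The maps $k_{\lambda_j}$ preserve volume and are uniformly bounded on bounded sets, and $P_0$ is continuous almost everywhere. Therefore $P'(k_{\lambda_j}\,\cdot,\lambda_jz)\to P_0\circ k$ locally in measure. The two sequences agree almost everywhere, so $P_0\circ k=P_0$, contradicting Step 1.

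*Step 4: termination.* Suppose that the construction never stops. Eventually $J'=J$ at every step, so the weights of $y$ are fixed while $\omega$ strictly decreases.

The map $\Theta$ differs from the identity only if some weight of $y$ equals the weight of a monomial in $y$ plus a positive multiple of $\omega$. Only finitely many $\omega\ge1/r$ satisfy such an equation. So eventually $\Psi$ is fixed, and we may keep $S$ fixed too. After finitely many further steps, $\omega$ is halved at every step. This contradicts (3). ∎

### Proof of Lemma 1

Let $s_t=2^{-t-t_0}$, and write the map held after $t$ steps as $F_t=\Phi_t\delta_{s_t}$. Then $\Phi_{t+1}=\Phi_t\,\delta_{s_t}k\delta_{s_t}^{-1}$, where $k$ ranges over a finite set. By (1), the factor $\delta_{s_t}k\delta_{s_t}^{-1}$ is within $O(s_t)$ of the identity. These distances are summable, so the $\Phi_t$ are bounded. Hence
$$F_{t+1}(0)-F_t(0)=\Phi_t(\delta_{s_t}k(0))-\Phi_t(0)=O(s_t^{\min_iw_i}).$$
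Summing these increments and applying $\pi$ proves the lemma. ∎

### Proof of Lemma 2

Fix the rigid pair $(\Psi,w)$ of Theorem 3, and put $\Phi^*=x^*+\Psi\in N_w$. Let $D=\dim N_w$. A monomial allowed in coordinate $i$ has degree at most $m-1$ and does not contain $u_i$. Thus
$$D\le n\binom{n+m-2}{m-1}\le n^m.$$

Call $u\ne0$ *regular* if, throughout a neighborhood of $u$, the exponent $a$ is constant, $c$ is continuous, and $G(\Psi\delta_sv)/s^{a}\to c(v)$ locally uniformly. Almost every point is regular. Indeed, for each integer $k$, the threshold on $s$ below which the error is at most $1/k$ is a positive definable function of $v$, so it is continuous almost everywhere. The definable set where local uniformity fails is therefore null, and so is its closure.

By (2), each level set of $P$ meets each dilation orbit at most once, so it is null. Let $Z\subset\mathbb R^{2n}$ consist of the pairs $(u,u')$ such that one of the points is not regular or $P(u)=P(u')$. This set is closed, definable and null.

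Off $Z$, let $\chi(u,u')$ record whether $P(u)<P(u')$. The function $\chi$ is locally constant. Since the minimum is tame, we have:

**(∗)** For every compact set of pairs disjoint from $Z$, the comparison of $\pi\Phi^*\delta_su$ with $\pi\Phi^*\delta_su'$ returns $\chi(u,u')$ for all sufficiently small $s$.

Shears act on pairs by $h(u,u')=(hu,hu')$.

**LEMMA 4**
*If $h\in N_w$ satisfies $\chi\circ h=\chi$ almost everywhere, then $h=\mathrm{id}$.*

*Proof.* The hypothesis also holds for $h^{-1}$. Call $u$ *typical* if $h$ preserves its order relative to almost every other point. Almost every $u$ is typical.

Suppose first that $a(hu)<a(u)$ on a set of positive measure. Choose a regular typical $u$ in this set, and let $v$ range over a small ball around $u$. For large $\lambda$ we have $P(\delta_\lambda v)>P(u)$, by (2). But $h\delta_\lambda v=\delta_\lambda(\delta_\lambda^{-1}h\delta_\lambda v)$ still has exponent $a(u)$, by (1). So $P(h\delta_\lambda v)<P(hu)$, a contradiction. The same argument applies to $h^{-1}$, and hence $a\circ h=a$ almost everywhere.

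Now suppose that $c(hu)>c(u)$ on a set of positive measure. Choose a regular typical $u$ in this set with $a(hu)=a(u)$, and write $c(hu)=\lambda^{a(u)}c(u)$ with $\lambda>1$. Let
$$B=\{v: a(v)=a(u),\ c(v)<c(u)\}.$$
This set has positive measure by (2). Preservation of order gives $h^{-1}\delta_\lambda B\subseteq B$, up to a null set. Therefore
$$h_j=\delta_\lambda^{-j}(h^{-1}\delta_\lambda)^j$$
maps $B$ into $\delta_\lambda^{-j}B$, up to a null set. The sets $\delta_\lambda^{-j}B$ decrease to the empty set.

However, $h_j$ is the product of the shears $\delta_\lambda^{-i}h^{-1}\delta_\lambda^i$ for $i=j,\dots,1$, which approach the identity geometrically. So the $h_j$ are bounded and preserve volume. They cannot map a bounded part of $B$ of positive measure into sets decreasing to the empty set.

Applying this to $h^{-1}$ as well gives $P\circ h=P$ almost everywhere. Rigidity gives $h=\mathrm{id}$. ∎

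By (F1), $Z$ is a $C^1$ hypersurface outside a definable set $Z'$ of dimension at most $2n-2$. Call $\zeta\in Z\setminus Z'$ a *wall point* if $\chi$ differs on the two sides of $Z$ at $\zeta$.

The tangent space of $N_w$ at the identity is the $D$-dimensional space of vector fields $V=h-\mathrm{id}$, $h\in N_w$. Write $\widehat V(u,u')=(V(u),V(u'))$.

**LEMMA 5**
*If $\widehat V$ is tangent to $Z$ at every wall point, then $V=0$.*

*Proof.* The flow $\exp(tV)$ lies in $N_w$ and is polynomial in $t$. The trajectories in $\mathbb R^{2n}$ that meet $Z'$ fill a set of dimension at most $2n-1$.

The trajectories that are tangent to $Z\setminus Z'$ somewhere consist of critical values of the map $(t,\zeta)\mapsto\exp(tV)\zeta$ on $\mathbb R\times(Z\setminus Z')$. They fill a null set, by Sard's theorem.

Every other trajectory meets $Z$ transversally, at isolated times, and never at a wall point. So $\chi$ is constant along it, apart from those times. Lemma 4 gives $\exp(tV)=\mathrm{id}$ for all $t$. ∎

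*Measuring a shear.* Near a wall point $\zeta$, write $Z=\{\varphi=0\}$ with $\varphi$ of class $C^1$ and $d\varphi\ne0$. The sign of $\varphi$ determines $\chi$. By Lemma 5, we can choose wall points $\zeta_1,\dots,\zeta_D$ whose functionals $V\mapsto d\varphi_i(\widehat V(\zeta_i))$ are linearly independent. Choose directions $\xi_i$ with $d\varphi_i(\xi_i)>0$ at $\zeta_i$.

By the implicit function theorem, there are $\tau_0>0$ and a ball $K=\{h\in N_w:\|h-\mathrm{id}\|\le\rho\}$ with the following property. For $h\in K$, the curve
$$\tau\mapsto h(\zeta_i+\tau\xi_i),\qquad|\tau|\le\tau_0,$$
meets $Z$ exactly once, at a parameter $\tau_i(h)\in(-\tau_0,\tau_0)$, and $\chi$ changes there. The map $h\mapsto(\tau_1(h),\dots,\tau_D(h))$ is $C^1$, with invertible derivative at the identity. After shrinking $K$,
$$\|h-h'\|\le C\max_i|\tau_i(h)-\tau_i(h')|\qquad(h,h'\in K).\tag{5}$$

Suppose that the program holds $F=\Phi^*\delta_sE$, with an unknown error $E\in K$. Its tree performs $B$ steps of bisection on $[-\tau_0,\tau_0]$ for each $\tau_i(E)$, testing the pairs $\zeta_i+\tau\xi_i$. The depth is $DB$. Put $\eta=\tau_02^{-B}$.

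There are finitely many tests. For each one, the pairs $E(\zeta_i+\tau\xi_i)$ with $E\in K$ and $|\tau_i(E)-\tau|\ge\eta$ form a compact set disjoint from $Z$. So we may replace the test pair by a nearby rational pair. By (∗), there is $s^*>0$ such that, for $s\le s^*$, every test with $|\tau_i(E)-\tau|\ge\eta$ is answered correctly.

The leaf reached therefore confines each $\tau_i(E)$ to an interval of length $4\eta$. For each leaf, choose $h\in K$ compatible with its intervals, and label the leaf by a rational shear $k$ within $\eta$ of $h^{-1}$. If there is no such $h$, use the identity. Composition is Lipschitz on bounded sets, so (5) gives
$$\|Ek-\mathrm{id}\|\le C_12^{-B},$$
where $C_1$ does not depend on $B$.

*Closing the loop.* Choose an integer $B_0\ge1$ with $C_12^{-B_0}\le\rho$. Multiply all weights by an integer so that they become integers and $\max_iw_i\ge B_0$. This changes none of $N_w,Z,\chi,K,C_1$, and (∗) remains valid. Take $B=\max_iw_i+B_0$.

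After one step, the program holds $\Phi^*\delta_{s/2}E'$, where $E'=\delta_2Ek\delta_2^{-1}$. By (1),
$$\|E'-\mathrm{id}\|\le2^{\max_iw_i}\,C_12^{-B}\le\rho.$$
So the error stays in $K$.

Choose $t_0$ with $2^{-t_0}\le s^*$, and a rational $\Phi_0$ so close to $\Phi^*$ that the initial error is in $K$. The centers are then $\pi\Phi^*(\delta_sE(0))$ with $E\in K$ and $s\to0$, so they converge to $x^*$. The price is at most $2D\max_iw_i/\min_iw_i\le2mn^m$. ∎

### Proofs of Theorem 1 and the Corollaries

Of any two grid points in epoch $j$, one is at distance at least $1/(2j)$ from $x^*$. Also, two grid points lie within $2\sqrt n/j$ of $x^*$. Hence
$$L_2(2j)^{-\beta_2}\le f(b_j)-f^*\le L_1(2\sqrt n/j)^{\beta_1}.$$

By Lemma 2, there is a first program $\Pi$ of price at most $2mn^m$ whose limit is $x^*$. By Lemma 1, its gap after $j$ steps is $O(2^{-\beta_1j})$, so it is promising for all large $j$.

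Each of the finitely many earlier programs within this price has a different limit. Its gap is therefore eventually bounded away from zero, and it is not promising for large $j$.

Thus $\Pi$ is selected for $\mu=m$ in every sufficiently late epoch. By Lemma 1, at the end of such an epoch,
$$f(\tilde x)-f^*\le C\,2^{-\beta_12^j/(2m^3n^m)}.$$

Epoch $j$ uses at most $2^j\sum_\mu\mu^{-2}$ comparisons, plus a number polynomial in $j$ for fixed $n$. So the first $j$ epochs use at most $4\cdot2^j$ comparisons when $j$ is large. Take the first sufficiently late epoch with $2^j\ge2m^3n^m\beta_1^{-1}\log(C/\epsilon)$. This gives Theorem 1.

For Corollary 1, take $\beta_1=2$ and $\beta_2=k$. The local bounds extend to $X$ by compactness. Let $g$ be the Taylor polynomial of $f-f^*$ of degree $k$. The remainder is $o(\|x-x^*\|^k)$, and hence $o(f-f^*)$, so the minimum is tame.

For Corollary 2, take $g=f-f^*$. Suitable exponents exist by the Łojasiewicz inequality (van den Dries and Miller 1996). The two special cases are $(\beta_1,\beta_2)=(1,1)$ and $(1,2)$. ∎

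### Proof of Theorem 2

We give a distribution on $\mathcal F_n^{\beta_1,\beta_2}$ under which the bound holds almost surely for each deterministic algorithm. Fubini's theorem then gives the claim for randomized algorithms. Constants in $O(\cdot)$ may depend on $n$ and $r$.

*The functions.* Put $d=m-1$, $p=\lfloor n/2\rfloor$, and
$$\Gamma=\{\gamma\in\mathbb N^p:|\gamma|\le d\},\qquad M=|\Gamma|=\binom{p+d}d.$$
Choose rational $v_1,\dots,v_p\in[1,r]$ such that the numbers $\langle\gamma,v\rangle$, for $\gamma\in\Gamma$, are distinct and at most $(r+d)/2$. If $d=0$, take $v_i=1$. Otherwise $r>d\ge1$, and generic values slightly above 1 will do.

Write $x=(z,y)$ with $z\in[0,1]^p$. Draw $z^*$ uniformly from $[0,1]^p$. Independently, draw a polynomial map $q:[0,1]^p\to[0,1]^{n-p}$ of degree at most $d$, whose coefficients are independent and uniform on $[0,1/M]$. Let $x^*=(z^*,q(z^*))$ and
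$$g_0(z,y)=\max\Big\{\|y-q(z)\|_\infty,\ \max_i|z_i-z_i^*|^{r/v_i}\Big\}.$$
Since $q$ is Lipschitz and $1\le r/v_i\le r$, the function $g_0$ lies between positive multiples of $\|x-x^*\|^r$ and $\|x-x^*\|$.

We blur the distances so that they do not reveal distant digits of $z^*$. Let $[\alpha]_k$ be the truncation of $\alpha\in[0,1]$ to $k$ binary digits, and let $\sigma(l)=l+\lceil\sqrt l\,\rceil$. For $t\ne\alpha$, take the least $l\ge1$ with $|t-[\alpha]_{\sigma(l)}|>2^{-l}$, and set
$$\Delta_\alpha(t)=|t-[\alpha]_{\sigma(l)}|.$$
Set $\Delta_\alpha(\alpha)=0$. This function has two properties.

1. The ratio $|t-\alpha|/\Delta_\alpha(t)$ lies in $[\frac12,\frac32]$ and tends to 1 as $t\to\alpha$. Indeed, it differs from 1 by at most $2^{l-\sigma(l)}$, and $l\to\infty$ as $t\to\alpha$.
2. The number $\max\{\Delta_\alpha(t),2^{2-k}\}$ is determined by $t$ and $[\alpha]_{\sigma(k)}$. Indeed, these data decide whether $l\le k$, and give $\Delta_\alpha(t)$ in that case. Otherwise $|t-\alpha|\le2^{1-k}$, so $\Delta_\alpha(t)\le2^{2-k}$.

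Define $f_0$ by replacing $|z_i-z_i^*|$ with $\Delta_{z_i^*}(z_i)$ in $g_0$, and let $f=f_0^{\beta_1}$. By property 1, $f\in\mathcal F_n^{\beta_1,\beta_2}$, with $g=g_0^{\beta_1}$.

*The algorithm cannot skip scales.* For an integer $k\ge1$, let $T_k$ be the index of the first comparison that submits a point with $f_0\le2^{-rk}$. Let $x^k=(z^k,y^k)$ be such a point in that comparison.

By property 2, the function $\max\{f_0,2^{-rk}\}$ is determined by $q$ and the first $k_i=\sigma(\lceil v_ik\rceil+2)$ digits of each $z_i^*$. The run on this function submits the same points as the run on $f$, through comparison $T_k$.

Condition on $q$ and these digits. The run on the truncated function is then fixed, while $z_i^*$ is uniform on an interval of length $2^{-k_i}$. The probability that its first $k^2$ comparisons submit a point with $|z_i-z_i^*|\le k^{-4}2^{-k_i}$, for some $i$, is at most $4p/k^2$.

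Now $k_i=v_ik+O(\sqrt k)$. By the Borel–Cantelli lemma, there is a constant $C$ such that, almost surely, all large $k$ with $T_k\le k^2$ satisfy
$$2^{-v_ik-C\sqrt k}\le|z_i^k-z_i^*|\le2\cdot2^{-v_ik}\qquad(i=1,\dots,p).\tag{6}$$
The upper bound follows from property 1.

*Visiting many scales reveals $q$.* Let
$$\Lambda_0=(n-p)(r-d)M(M+1)/4,$$
and fix $0<\Lambda<\Lambda_0$. Let $A_k$ be the event that $T_{Mk}\le\Lambda k$ and that (6) holds at each of the scales $k,2k,\dots,Mk$.

Condition on $z^*$. Each comparison has two possible answers. On $A_k$, the tuple $(x^k,x^{2k},\dots,x^{Mk})$ therefore belongs to a fixed list of at most $2^{\Lambda k}(2\Lambda k)^M$ tuples, determined by the algorithm.

Fix a tuple on this list that satisfies (6). Consider the $M\times M$ matrix with entries
$$(z^{jk}-z^*)^\gamma,\qquad1\le j\le M,\ \gamma\in\Gamma.$$
Its $(j,\gamma)$ entry has absolute value $2^{-jk\langle\gamma,v\rangle+O(\sqrt k)}$. The numbers $\langle\gamma,v\rangle$ are distinct. By the rearrangement inequality, one term in the expansion of the determinant exceeds every other term by a factor exponential in $k$. Using $\langle\gamma,v\rangle\le(r+d)/2$, we get
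$$|\det|\ge2^{-k(r+d)M(M+1)/4-O(\sqrt k)}.$$
The matrix with entries $(z^{jk})^\gamma$ has the same determinant, because translation acts unitriangularly on polynomials of degree at most $d$.

For this tuple to occur, we need $\|y^{jk}-q(z^{jk})\|_\infty\le2^{-rjk}$ for all $j$. These inequalities confine the coefficients of each of the $n-p$ components of $q$ to a parallelepiped of volume
$$2^M\,2^{-rkM(M+1)/2}/|\det|\ \le\ 2^{-k(r-d)M(M+1)/4+O(\sqrt k)}.$$
The components are independent and have bounded densities. A union bound over the list gives
$$\Pr(A_k)\le2^{(\Lambda-\Lambda_0)k+O(\sqrt k)}.$$
This is summable. Together with (6), it shows that almost surely $T_{Mk}>\Lambda k$ for all large $k$.

Finally, $T_{Mk}=T_{\mathcal A}(f,2^{-\beta_1rMk})$, and $T_{\mathcal A}$ is monotone in $\epsilon$. Letting $\Lambda\uparrow\Lambda_0$ along a sequence gives
$$\liminf_{\epsilon\to0}\frac{T_{\mathcal A}(f,\epsilon)}{\log(1/\epsilon)}\ \ge\ \frac{(n-p)(r-d)(M+1)}{4r\beta_1}.$$
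The theorem follows from $n-p\ge n/2$, $M\ge(n/2)^d/d!$, $r\le m$ and $d=m-1$. ∎
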